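# Minimum Overshoot near the Data-Rate Limit under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable linear process controlled through periodic, acknowledged packets of fixed size, under Denial-of-Service (DoS) attacks with known frequency and duration bounds. Feng, Cetinkaya, Ishii, Tesi and De Persis gave bit rates that suffice for convergence. We determine, up to a constant factor, the smallest worst-case overshoot that any coder-controller can achieve near the limiting rate. The result is an explicit formula in the rate margin $\varepsilon\in\,]0,1]$ and the longest admissible blackout. Unstable Jordan blocks cause no divergence as $\varepsilon\to0$, although they make the overshoot of the existing design diverge polynomially. Jordan blocks of size two or more on the imaginary axis force a divergence whose exponent can be fractional. We also determine the optimal peak under a disturbance of known bound. The lower bounds require attack budgets above explicit minimum values. The constant factors depend only on the process, the packet size and the mean attack length in sampling periods.

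## I. Introduction

A feedback loop closed over a network must cope with a finite bit rate and with adversaries that block packets. Data-rate conditions say whether the state eventually converges. For a safety-critical process, it matters just as much how far the state travels first. This paper asks how large that excursion must be when DoS attacks leave little more than the minimum rate.

For reliable channels, the minimum rate is the sum of the unstable growth rates [3], [4]. Under bounded disturbances, a volume argument shows that the state bound grows at least as the inverse of the rate margin, and this is exact for scalar processes [5]. For vector processes, the standard designs handle Jordan blocks by enlarging a box at each step [3], [4], or by coding over long periods [6]. Both reach the minimum rate, but neither is designed to keep the peak small near it. Other work bounds quadratic and $H_\infty$ costs in terms of the rate [7], [8], or establishes input-to-state stability [9].

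For attacks limited in frequency and duration [2], Feng et al. [1] obtained a sufficient bit rate for each Jordan block, and later studied variable bit rates [10]. Related rate thresholds are known for random dropouts [11], and rate bounds for worst-case erasures [12]. These results concern stability. To our knowledge, the optimal order of the peak near the limiting rate has not been determined for general vector processes with fixed-size packets.

We determine this order for the model of [1], first without disturbances and then with them, an extension proposed in [1]. In both cases a lower bound for all coder-controllers is matched by a new coder.

Section II presents the framework. Section III treats the disturbance-free process and Section IV the disturbed one. Section V gives examples and Section VI concludes.

**Notation.** $|\cdot|$ is the maximum norm and $\|\cdot\|$ the induced matrix norm. $N$ is the matrix with ones on the superdiagonal and zeros elsewhere, and $a^+=\max\{a,0\}$. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $C$ depends only on $A,B,K,R$ and an upper bound on $\ell$, all defined below. In particular, $C$ does not depend on $\varepsilon$ or $Q$.

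## II. Framework

### A. System description

The process is
$$\dot x=Ax+Bu+w,\qquad x\in\mathbb R^{n_x},\quad |x(0)|\le1,\quad |w(t)|\le\bar w, \tag{1}$$
with $\bar w\in\{0,1\}$. We assume that $A$ has an eigenvalue with positive real part and that $A+BK$ is Hurwitz for some fixed $K$.

At each $t_k=k\Delta$, $k\ge0$, the encoder sends exactly $R$ bits. A packet is either lost, or delivered and acknowledged without delay. A *coder-controller* is any causal design for this link. Each packet may depend on the state history and the earlier acknowledgments. The input $u(t)$ may depend on $t$ and on the deliveries and losses up to $t$. All model parameters are known at both ends.

The *peak* of a coder-controller is the supremum of $|x(t)|$ over time, initial states, disturbances and admissible attacks. Let $G_{\bar w}$ be the infimum of the peak over all coder-controllers. Thus $G_0$ is the minimum overshoot.

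We use the following data from the complex Jordan form of $A$.

- $n_+$ is the number of eigenvalues with positive real part, and $H$ is the sum of those real parts, both with multiplicity.
- Each Jordan block of size $n$ on the imaginary axis contributes the *degrees* $1,\dots,n-1$. List all degrees as $p_1\ge\dots\ge p_{\bar k}$ and put $d_k=p_1+\dots+p_k$, with $d_0=0$. The list is empty ($\bar k=0$) exactly when all eigenvalues on the axis are semisimple.
- $\nu$ is the largest size of a block on the imaginary axis, or $0$ if there is none.

### B. System transformation

Let $\dot\xi=A\xi+w$ with $\xi(0)=x(0)$. The difference $x-\xi$ depends only on $u$, so both ends know it. This has two consequences.

**(F1)** Suppose the peak is $G$. If two executions have the same losses and delivered packets up to $t$, their signals $\xi$ differ by at most $2G$ on $[0,t]$.

**(F2)** If the decoder has an estimate $\hat\xi$, the input $u=K(x-\xi+\hat\xi)$ gives $\dot x=(A+BK)x+BK(\hat\xi-\xi)+w$.

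Lemma 1 of [1], applied block by block, gives a time-varying change of coordinates that is bounded together with its inverse. It splits the dynamics of $\xi$ into real *chains*
$$\dot\xi=(cI+N)\xi+\tilde w,\qquad \xi\in\mathbb R^n. \tag{2}$$
There is one chain for each complex Jordan block, and $c$ is the real part of its eigenvalue. We call a chain unstable, marginal or stable according as $c>0$, $c=0$ or $c<0$. We use these coordinates freely, since they change all bounds only by constant factors. The block-diagonal matrix of the unstable and marginal chains is denoted by $\bar A$.

### C. Time-constrained DoS

An attack is a union of disjoint sets $\{h_i\}\cup[h_i,h_i+\tau_i[$, on which packets are lost. Let $n(\tau,t)$ count the onsets $h_i$ in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the time under attack in that interval. As in [1], [2], an attack is *admissible* if the following hold for all $0\le\tau\le t$.

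**Assumption 1** (frequency). $n(\tau,t)\le\eta+(t-\tau)/\tau_D$.

**Assumption 2** (duration). $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$.

Throughout, $\rho:=1/T+\Delta/\tau_D<1$. Define
$$Q=\frac{\kappa+\eta\Delta}{1-\rho},\qquad \varepsilon=\frac{(1-\rho)R\ln2}{\Delta}-H,\qquad \ell=\frac{\tau_D}{T\Delta}.$$
Here $Q$ is the blackout bound of [1], $\varepsilon$ is the rate margin in nats per second, and $\ell$ is the mean attack length in sampling periods. When $\varepsilon\ge0$, we have $\Delta/(1-\rho)\le R/H\lesssim1$.

The lower bounds need an attacker with some initial budget. For example, $\eta<1$ permits no attack at all.

**Assumption 3** (for lower bounds only). $\eta\ge6$ and $\kappa\ge4\tau_D/T+6\Delta$.

The first lemma is the count of [1, Lemma 3], stated for arbitrary intervals.

**Lemma 1.** Under an admissible attack, an interval of length $y$ contains at least $(1-\rho)(y-Q)/\Delta-2$ successful transmissions.

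*Proof.* The interval contains at least $y/\Delta-1$ attempts. It meets at most $\eta+y/\tau_D+1$ attack intervals, and a portion of length $y'$ of one of them blocks at most $y'/\Delta+1$ attempts. Assumption 2 bounds the sum of these lengths. ∎

The second lemma shows that an attacker can sustain the full loss rate while keeping almost a full blackout in reserve.

**Lemma 2.** Let Assumption 3 hold, and put $Q'=Q-(4\ell+11)\Delta/(1-\rho)>0$. There is an admissible *steady attack* with the following properties.

(a) The number of successes in $[0,t]$ differs from $(1-\rho)t/\Delta$ by at most $\ell+3$.

(b) For every $t\ge0$, some admissible attack causes the same losses in $[0,t]$ and blocks all attempts in $]t,t+Q']$.

*Proof.* Take $\Delta$ as the time unit. Put $f=1/\tau_D$ and $g=(1-\rho)/f$, so that $1+\ell+g=1/f$. For $i\ge0$, set
$$h_i=i+\lfloor i\ell\rfloor+\lfloor ig\rfloor,\qquad \tau_i=\lfloor(i+1)\ell\rfloor-\lfloor i\ell\rfloor+2^{-i-2}.$$
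These attack intervals are disjoint, and $i/f-2<h_i\le i/f$. A window of length $y$ therefore contains at most $fy+3$ onsets. It meets at most $fy+4$ consecutive intervals, of total length at most $y/T+4\ell+2$. Hence the attack is admissible.

If $h_i\le t<h_{i+1}$, then $ft-1<i<f(t+2)$. The number of losses in $[0,t]$ lies between $i(1+\ell)-1$ and $(i+1)(1+\ell)$. Since $f(1+\ell)=\rho$, this gives (a).

For (b), stop the steady attack at $\lfloor t\rfloor+1/2$. Put $\eta'=\eta-5$, $\kappa'=\kappa-4\ell-6$ and $p=f+\eta'/Q'$. Then $1-p=1/T+\kappa'/Q'$. Number the attempts in $]t,t+Q']$ by $m=0,1,\dots$ and jam each of them. Also jam the gap between attempts $m-1$ and $m$ whenever $\lfloor mp\rfloor=\lfloor(m-1)p\rfloor$. Make the resulting intervals half-open by adding tails of total length at most $1/2$.

In a window of length $y$, this burst has at most $p\min\{y,Q'\}+2\le fy+\eta'+2$ onsets. Its duration there is at most $(1-p)\min\{y,Q'\}+4\le y/T+\kappa'+4$. Splitting any window at $\lfloor t\rfloor+1/2$ and adding the bounds for the two parts verifies Assumptions 1 and 2. ∎

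### D. Literature review

The design of [1] assigns $R_r$ bits to each coordinate of block $r$. Its vector of quantization ranges obeys $\dot J=(cI+N)J$ and is multiplied by $2^{-R_r}$ at each success. For $\bar w=0$, Theorem 2 of [1] gives exponential convergence if $(1-\rho)R_r\ln2>c\Delta$ for every block with $c\ge0$. Disturbances are customarily accommodated by adding $\bar w$ to each entry of $\dot J$. The following proposition measures the cost of this design near its boundary.

**Proposition 1.** Let $A=cI+N$ have size $n$, with $c>0$ and $R=nR_1$. Let Assumption 3 hold and $0<\varepsilon\le1$. The peak of the design just described is $\gtrsim\varepsilon^{1-n}$ for $\bar w=0$ and $\gtrsim\varepsilon^{-n}$ for $\bar w=1$. Here the constants may also depend on $\Delta$.

*Proof.* Under the steady attack, Lemma 2(a) shows that the first range satisfies $j_1(t)\gtrsim e^{-\varepsilon t}(t^{n-1}+\bar wt^n)$. It also gives a success at some time $1/\varepsilon+O(1)$ after $1/\varepsilon$. Every output of the uniform quantizer of [1] has magnitude at least $2^{-R_1}$. The prediction error $e$ therefore jumps by at least $2^{-R_1}j_1$ at that success, and has the claimed size on one side of the jump.

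Between attempts, $\dot e=Ae-w$ and $\dot x=(A+BK)x+BKe+w$. This system is observable from $x$. Indeed, $w=0$ and $x\equiv0$ give $BKe\equiv0$, so $\dot e=Ae=(A+BK)e$. This forces $e=0$, since $c>0$ and $A+BK$ is Hurwitz. Hence $|e|\le C_\Delta(\sup|x|+\bar w)$ on each sampling interval. As the peak is at least $1$, the claim follows. ∎

### E. Paper contribution

Put
$$\Gamma=\max\Big\{\|e^{AQ}\|,\ \max_{1\le k\le\bar k}\Big(\frac{e^{HQ}}{\varepsilon^{d_k}}\Big)^{1/(n_++k)}\Big\}. \tag{3}$$
The inner maximum is omitted if $\bar k=0$. Under Assumptions 1–3 and for $0<\varepsilon\le1$, we prove two results.

i) Without disturbances, $G_0\asymp\Gamma$. We also decide when a finite overshoot is possible at $\varepsilon=0$.

ii) With disturbances, $G_1\asymp\|e^{AQ}\|/\varepsilon+\varepsilon^{-\nu}$.

For the processes of Proposition 1, with $\Delta$ fixed and $Q$ bounded, both peaks can thus be reduced by a factor of order at least $\varepsilon^{1-n}$. The new orders cannot be improved.

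## III. Disturbance-free process

In Sections III-A and III-B, assume that $0<\varepsilon\le1$, or that $\varepsilon=0$ and $\bar k=0$. The encoder expands the initial state in binary digits. Each digit has a deadline, namely the time at which its effect reaches size $\Gamma$.

### A. Quantizer with deadlines

Put $\alpha=\varepsilon/(2n_x)$. Fix $\theta_0\ge1$ with $\theta_0\ge2n/c$ for every unstable chain. For coordinate $l\in\{1,\dots,n\}$ of a chain with $c\ge0$, and for $t\ge Q$, define
$$\phi_l(t)=e^{ct+\alpha(t-Q)}(\theta_0+t)^{\gamma_l},\qquad \gamma_l=\begin{cases}2l-n-1,&c>0,\\ l-1,&c=0.\end{cases}$$
Then $0\le\dot\phi_l/\phi_l\lesssim1$ and $\phi_l(Q)\lesssim\|e^{AQ}\|\le\Gamma$. Digit $m\ge1$ of this coordinate has the deadline
$$\theta_{l,m}=\inf\{t\ge Q:\phi_l(t)\ge2^m\Gamma\}.$$
Digits with infinite deadline are never sent.

**Lemma 3.** For each chain with $c\ge0$, there are constants $a_l\lesssim1$ and vectors $v_{l,m}$ such that every admissible initial value can be written as
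$$\xi(0)=\sum_{l=1}^na_l\sum_{m\ge1}b_{l,m}2^{-m}v_{l,m},\qquad b_{l,m}\in\{-1,1\}. \tag{4}$$
Moreover, the sum $\xi^{[t]}$ of the terms with $\theta_{l,m}\le t$ satisfies
$$\big|e^{(cI+N)t}(\xi(0)-\xi^{[t]})\big|\lesssim\Gamma e^{-\alpha(t-Q)},\qquad t\ge Q. \tag{5}$$

*Proof.* If $c=0$, let $v_{l,m}$ be the $l$th unit vector. If $c>0$, put $\vartheta=\theta_0+\theta_{l,m}$ and
$$v_{l,m}=\big(\pi(0),\pi'(0),\dots,\pi^{(n-1)}(0)\big),\qquad \pi(s)=\frac{s^{l-1}}{(l-1)!}\Big(1-\frac s\vartheta\Big)^{n-l}.$$
In both cases $|v_{l,m}|\lesssim1$, the first $l-1$ entries vanish, and the $l$th entry is $1$.

Every number in $[-1,1]$ has the form $\sum_{m\ge1}\pm2^{-m}$. We can therefore choose the digits for $l=1,\dots,n$ in turn, each time expanding the $l$th entry of what remains. That entry is $O(1+\sum_{l'<l}a_{l'})$, and we take this bound as $a_l$. This gives (4).

Let $c=0$. A digit with $\theta_{l,m}>t$ has $2^{-m}<\Gamma/\phi_l(t)$, and $|e^{Nt}v_{l,m}|\lesssim(\theta_0+t)^{l-1}$. Summing the geometric tail gives (5).

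Let $c>0$. The vector $e^{N\vartheta}v_{l,m}$ lists the derivatives of $\pi$ at $\vartheta$. By Leibniz's rule, these are $O(\vartheta^{l-1}\vartheta^{-(n-l)})=O(\vartheta^{\gamma_l})$. If $\theta=\theta_{l,m}>t$, then $\phi_l(\theta)=2^m\Gamma$, so
$$|e^{(cI+N)\theta}2^{-m}v_{l,m}|\lesssim\Gamma e^{-\alpha(\theta-Q)}.$$
Propagating back from $\theta$ to $t$ multiplies this bound by $O(e^{-c(\theta-t)/2})$. Because $\dot\phi_l/\phi_l\lesssim1$, consecutive deadlines after $t$ are $\gtrsim1$ apart. Summing over them gives (5). ∎

### B. Number of digits due

**Lemma 4.** For $y\ge0$, the total number of digits with deadline at most $Q+y$ is at most $(H+\varepsilon)y/\ln2+O(1)$.

*Proof.* Coordinate $l$ has at most $(\log_2(\phi_l(Q+y)/\Gamma))^+$ such digits. It suffices to show that every set $\mathcal I$ of unstable or marginal coordinates satisfies
$$\Pi:=\prod_{l\in\mathcal I}\frac{\phi_l(Q+y)}{\Gamma}\lesssim e^{(H+\varepsilon)y}.$$
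Each factor is $\lesssim e^{(c+\alpha)y}(1+y)^{n_x}$. If $\mathcal I$ omits an unstable coordinate, the missing exponential absorbs all polynomial factors.

Otherwise, let $\mathcal I$ contain $k$ marginal coordinates with $\gamma_l>0$. The exponents $\gamma_l$ sum to zero on each unstable chain, and $\Gamma\ge1$. Hence
$$\Pi\le e^{(H+\varepsilon)y}\,\frac{e^{HQ}}{\Gamma^{n_++k}}\,(\theta_0+Q+y)^{d_k}e^{-\varepsilon y/2}.$$
For $k=0$, use $e^{HQ}\le\|e^{AQ}\|^{n_+}$. For $k\ge1$, the product of the last two factors is $\lesssim(1+Q)^{d_k}+\varepsilon^{-d_k}$. Now $e^{HQ}(1+Q)^{d_k}\lesssim\|e^{AQ}\|^{n_++k}$, and $e^{HQ}\varepsilon^{-d_k}\le\Gamma^{n_++k}$ by (3). ∎

### C. Main result

**Theorem 1.** Consider (1) with $\bar w=0$, under Assumptions 1–3 and $\rho<1$.

(a) If $0<\varepsilon\le1$, then $G_0\asymp\Gamma$. Moreover, one coder-controller achieves $|x(t)|\le C\Gamma e^{-\varepsilon(t-Q)^+/C}$ with $C\lesssim1$.

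(b) If $\varepsilon=0$, then $G_0\asymp\|e^{AQ}\|$ when all eigenvalues on the imaginary axis are semisimple. Otherwise $G_0=\infty$.

(c) If $\varepsilon<0$, then $G_0=\infty$.

The upper bounds do not need Assumption 3.

*Proof. Upper bounds.* The encoder knows all digits in (4) at time $0$. It sends them in order of deadline, $R$ per packet, and repeats lost packets. By Lemmas 1 and 4, there is $D_0\lesssim1$ such that all digits due by $t\ge Q$ arrive by $t+D_0$.

For $t\ge Q+D_0$, estimate each unstable or marginal chain by $e^{(cI+N)t}\xi^{[t-D_0]}$. By (5), the error is $\lesssim\Gamma e^{-\alpha(t-Q)}$. At earlier times use the estimate $0$, whose error is $\lesssim\|e^{AQ}\|$. For stable chains always use $0$. The bounds on $x$ follow from (F2).

*Lower bounds.* Take any coder-controller with finite peak $G$. Fix $t>0$ and $0\le k\le\bar k$, and apply the attack of Lemma 2(b). Up to time $s=t+Q'$, only $O(e^{(H+\varepsilon)t})$ sequences of delivered packets are possible.

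Let the initial state range over a fixed small cube of dimension $n_++k$. Its coordinates are all the unstable ones, together with $k$ marginal ones whose values of $l-1$ are $p_1,\dots,p_k$. If two initial states produce the same delivered packets, (F1) shows that their difference $z$ satisfies $|e^{\bar A\tau}z|\lesssim G$ on $[0,s]$.

The unstable part of $z$ thus lies in a set of volume $O(G^{n_+}e^{-Hs})$. On a marginal chain, the polynomial $\sum_lz_l\tau^{l-1}/(l-1)!$ is $O(G)$ on $[0,s]$. Rescaling to $[0,1]$ and using equivalence of norms gives $|z_l|\lesssim Gs^{1-l}$.

The cube is therefore covered by $O(e^{(H+\varepsilon)t})$ sets, each of volume $O(G^{n_++k}e^{-Hs}s^{-d_k})$. It follows that
$$G^{n_++k}\gtrsim e^{HQ'}e^{-\varepsilon t}t^{d_k}. \tag{6}$$
Letting $t\to\infty$ proves (c) and the infinite case of (b). For $\varepsilon>0$, take $t=1/\varepsilon$. Since $Q'=Q-O(1)$, this gives the terms indexed by $k$ in (3).

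Finally, apply Lemma 2(b) with $t=0$. At most one packet is delivered by time $Q'$. Among $2^R+1$ equally spaced initial states along the direction most expanded by $e^{AQ'}$, two are indistinguishable. By (F1), $G\gtrsim\|e^{AQ'}\|\gtrsim\|e^{AQ}\|$. ∎

**Remark 1.** Formula (3) expresses an exchange of bits between modes. Letting the unstable modes grow to size $\Gamma$ saves $n_+\ln\Gamma$ nats, of which a blackout consumes $HQ$. The remainder must supply the marginal modes until time $1/\varepsilon$, by which point they need $\sum_i(\ln(\varepsilon^{-p_i}/\Gamma))^+$ nats. A design with a fixed allocation per block cannot make this exchange.

**Remark 2.** The maximum of geometric means in (3) has the form known for entropy numbers of diagonal operators [13]. The polynomial volume count behind (6) is the one used for slow entropy [14]. Such covering estimates concern one time horizon. Lemmas 3 and 4 attain the required counts at all horizons with a single bit stream.

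## IV. Process with bounded disturbance

With a disturbance, the encoder cannot compute future digits in advance. It needs a quantizer that tolerates an uncertainty $\delta$ while wasting only a fraction $O(\delta)$ of the volume. This is difficult for a Jordan block, whose flow keeps shearing the cells.

### A. Robust partition

For an invertible matrix $\Phi$, write $|x|_j=|\Phi^jx|$ and call this the *level-$j$* norm.

**Lemma 5.** For each $n\ge1$ there are a power of two $\Lambda\ge2$, constants $C_0\ge1$ and $\sigma_0\in\,]0,1/2]$, and a convex body $S$ with $[-\frac38,\frac38]^n\subset S\subset[-\frac12,\frac12]^n$, such that the following holds.

Let $\Phi=\Lambda U$, where $\det U=1$ and $\|U^{\pm1}\|\le2$. Let $0<\sigma\le\sigma_0$ and $\delta=\sigma/C_0$. Then $(1-\sigma)S$ has a finite partition into cells, labelled by a prefix-free set of words over $M=\Lambda^n$ letters with lengths in $[1,1/\sigma]$, such that:

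(i) Each cell $P$ whose word has length $j$ lies in a designated translate $\hat P$ of $\Phi^{-j}S$.

(ii) Points whose words share their first $i$ letters are within level-$i$ distance $C_0$.

(iii) Suppose $Y\subset(1-\sigma)S$ has level-$i$ diameter at most $\delta$ and contains two points whose words differ at one of the first $i$ positions. Then $Y\subset\hat P$ for some cell $P$ that meets $Y$.

*Proof.* See the Appendix. ∎

### B. Encoding and decoding

**Lemma 6.** Consider an unstable chain with $\bar w=1$ and $0<\varepsilon\le1$. There are a period $\tau\asymp1$ with $(\ln M)/\tau\le nc+n\varepsilon/(2n_x)$, and a coder releasing one of $M$ letters per period, with the following property. For all $t,D\ge0$, the letters released by time $t$ determine $\xi(t+D)$ with error $\lesssim\|e^{(cI+N)D}\|/\varepsilon$.

*Proof.* Rescale the coordinates so that the chain matrix is $A_c=cI+\beta N$, with $\|e^{\pm\beta Nt}\|\le2$ for $0\le t\le(\ln\Lambda)/c$. Put
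$$\alpha'=\varepsilon/C_1,\qquad\tau=\frac{\ln\Lambda}{c+\alpha'},\qquad\sigma=1-e^{-\alpha'\tau},\qquad\Phi=\Lambda e^{\beta N\tau}.$$
The constant $C_1\ge2n_x$ is chosen so that $\sigma\le\sigma_0$. Then $\sigma\asymp\varepsilon$ and $F:=e^{A_c\tau}=(1-\sigma)\Phi$.

The signal $z(t)=\xi(t)+\int_t^\infty e^{A_c(t-s)}\tilde w(s)\,ds$ satisfies $\dot z=A_cz$ and $|z-\xi|\le C_2\lesssim1$. The encoder thus observes a disturbance-free trajectory with bounded error. Choose $g\asymp1/\varepsilon$ so that $8C_2/g\le\delta$ and, for all admissible data, $z(0)/g\in(1-\sigma)S$.

Coding proceeds in rounds, and each round sends one word of Lemma 5. At the start of a round, the earlier letters determine a point $o$ with $y:=(z-o)/g\in(1-\sigma)S$. Initially $o=0$.

After $i$ periods the encoder observes $F^iy$ within $C_2/g$. Let $Y_i$ consist of the points of $(1-\sigma)S$ consistent with the first $i$ observations. These sets decrease and contain $y$. For $i\le1/\sigma$ we have $(1-\sigma)^{-i}\le4$, so $Y_i$ has level-$i$ diameter at most $\delta$.

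As long as all points of $Y_i$ have the same $i$th letter, the encoder sends that letter. At the first disagreement, it selects a cell $P$ by (iii) and sends the rest of its word, one letter per period. This word extends the letters already sent, because $P$ meets $Y_i$.

In either case, the round ends with the word of a cell $P$ such that $y\in\hat P=a+\Phi^{-j}S$. Since
$$F^j(y-a)\in(1-\sigma)^jS\subset(1-\sigma)S,$$
the next round can start from the point $F^j(o+ga)$.

By (i) and (ii), the first $i$ letters of a round determine $y$ within level-$i$ distance $C_0+1$. They therefore determine the current value of $z$ within $O(g)$. Predicting with $\dot z=A_cz$ proves the claim. ∎

### C. Peak analysis

**Theorem 2.** Consider (1) with $\bar w=1$, under Assumptions 1–3 and $\rho<1$. If $0<\varepsilon\le1$, then
$$G_1\asymp\frac{\|e^{AQ}\|}{\varepsilon}+\frac1{\varepsilon^{\nu}}.$$
If $\varepsilon\le0$, then $G_1=\infty$. The upper bound does not need Assumption 3.

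*Proof. Upper bound.* Encode each unstable chain by Lemma 6.

For a marginal chain, use a period $L=C_3/\varepsilon\ge1$ and the coordinates $y_l=L^{l-n-1}\xi_l$. Over one period, $y$ changes to $e^Ny+O(1)$, uniformly in $L$. A uniform quantizer with a fixed number of bits per period therefore keeps the sampled error in $y$ bounded. Predicting over a further time of at most $L+D$ gives an error $O((L+D)^n)$ in $\xi$. Choose $C_3$ so that the marginal chains together use at most $\varepsilon/2$ nats per second.

In any interval of length $y$, all coders together release at most $(H+\varepsilon)y/\ln2+O(1)$ bits. Put these bits in a first-in first-out queue, remove them when acknowledged, and pad short packets. Release times are fixed in advance, so the decoder can parse the stream.

We bound the delay as in network calculus [15]. Suppose a bit released at $t$ is still waiting at $t+D$. Let $t'\le t$ be the last time a delivery emptied the queue, or $0$ if there is none. Every success in $]t',t+D]$ carried $R$ bits released in $[t',t]$. Lemma 1 gives
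$$(H+\varepsilon)(t+D-t'-Q)\le(H+\varepsilon)(t-t')+O(1),$$
so $D\le Q+O(1)$.

The estimation error is thus $\lesssim\|e^{AQ}\|/\varepsilon$ on unstable chains. On marginal chains it is $\lesssim(Q+1/\varepsilon)^\nu\lesssim\|e^{AQ}\|+\varepsilon^{-\nu}$, because $A$ has an unstable eigenvalue. On stable chains the estimate $0$ has error $O(1)$. Now apply (F2).

*Lower bound.* We use a directional form of the volume argument in [5]. Let the peak $G$ be finite, leave the stable chains unexcited, and apply the steady attack. Fix $L\ge1$. Given the packets delivered in $[0,kL]$, let $Z_k$ be the closure of the set of compatible values of $\xi(kL)$. By (F1), its diameter is $\lesssim G$.

Let $W$ be the set of vectors $\int_0^Le^{-\bar As}\tilde w(s)\,ds$, where $|\tilde w|$ is bounded by a constant small enough to ensure admissibility. Then $e^{\bar AL}(Z_k+W)$ is covered by the sets $Z_{k+1}$ of the possible continuations.

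Suppose that $W$ contains a segment $[0,v]$, and that every line parallel to $v$ meets every $Z_k$ in length at most $a|v|$. Adding the segment lengthens each nonempty section by at least $|v|$. Hence $\operatorname{vol}(Z_k+W)\ge(1+1/a)\operatorname{vol}Z_k$. Always choose a continuation of largest volume. By Lemma 2(a),
$$\operatorname{vol}Z_k\gtrsim\big[(1+1/a)e^{-\varepsilon L}\big]^k.$$
The volumes are bounded, so $1+1/a\le e^{\varepsilon L}$. This excludes $\varepsilon\le0$. When $0<\varepsilon L\le1$, it gives
$$a\ge1/(2\varepsilon L). \tag{7}$$

First take $L=1$, so that $W$ contains a fixed ball. Choose $v$ on its boundary, in the direction most expanded by $e^{\bar AQ'}$. Any two executions that define $Z_k$ can be continued with $w=0$ through the blackout of Lemma 2(b). By (F1), $e^{\bar AQ'}Z_k$ has diameter $\lesssim G$. We may therefore take $a\lesssim G/\|e^{AQ}\|$, and (7) gives $G\gtrsim\|e^{AQ}\|/\varepsilon$.

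If $\nu\ge1$, also take $L=1/\varepsilon$. A constant disturbance on the last coordinate of a marginal chain of length $\nu$ gives $|v|\gtrsim L^\nu$. We may take $a\lesssim G\varepsilon^\nu$, and (7) gives $G\gtrsim\varepsilon^{-\nu}$. ∎

**Remark 3.** The factors $1/\varepsilon$ and $\|e^{AQ}\|$ multiply because the steady attack forces a wide uncertainty set while keeping the blackout available.

**Remark 4.** On a reliable channel, Lemmas 1 and 2 hold with $\rho=\ell=Q=Q'=0$. Both theorems therefore apply with $Q=0$.

## V. Numerical example

The following values are obtained from the theorems, under Assumption 3 and with $\ell$ bounded.

The example in [1] has $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=I$, $\Delta=0.1$ and two bits per coordinate. Thus $R=4$ and $\varepsilon=40(1-\rho)\ln2-2$. The margin decreases from $1$ to $0$ as $\rho$ increases from about $0.8918$ to the boundary $0.9279$ reported in [1]. On this range,
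$$G_0\asymp(1+Q)e^Q,\qquad G_1\asymp(1+Q)e^Q/\varepsilon.$$
The first relation also holds on the boundary itself. By Proposition 1, the element-wise design has peaks of order at least $\varepsilon^{-1}$ and $\varepsilon^{-2}$, respectively.

A linearized frictionless cart with an inverted pendulum has eigenvalues $\pm c$ and a Jordan block of size two at zero. Here
$$G_0\asymp e^{cQ}+e^{cQ/2}\varepsilon^{-1/2},\qquad G_1\asymp e^{cQ}\varepsilon^{-1}+\varepsilon^{-2}.$$
In both cases the dominant term changes at $\varepsilon\asymp e^{-cQ}$.

Finally, take one mode with $c=1$ and a chain of four integrators. Then $(d_1,d_2,d_3)=(3,5,6)$, and there are three regimes:

| Margin | Minimum overshoot $G_0$, up to a constant factor |
|---|---|
| $e^{-Q/3}\le\varepsilon\le1$ | $e^{Q}$ |
| $e^{-Q}\le\varepsilon\le e^{-Q/3}$ | $e^{Q/2}\varepsilon^{-3/2}$ |
| $0<\varepsilon\le e^{-Q}$ | $e^{Q/3}\varepsilon^{-5/3}$ |

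## VI. Conclusions

For fixed-size acknowledged packets and attack classes satisfying Assumptions 1–3, we determined the order of the smallest peak near the data-rate limit, jointly in the rate margin and the blackout length. The polynomial penalty in the margin that element-wise quantization pays for unstable Jordan blocks can be removed. The penalty for Jordan blocks on the imaginary axis cannot.

The coders use exact real arithmetic, and the constants in Lemma 5 are very large. Finding a practical coder with the order of Theorem 2, and determining the sharp constants, remain open.

## Appendix

*Proof of Lemma 5.* For $n=1$, take $\Lambda=2$, $C_0=2$ and $S=[-\frac12,\frac12]$. The cells are the two halves of $(1-\sigma)S$, and each $\hat P$ is the concentric interval of length $1/2$.

Let $n\ge2$. We pack $(1-\sigma)S$ with smaller copies of $S$ and then arrange them in a code tree. The construction borrows nested approximate cubes [16], averaging over grid shifts [17], and equalization along a spanning tree [18].

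We choose, in this order, a small $r\le1/16$, a large $s$, a large $\Lambda$, a large $C_0$ and a small $\sigma_0$. All depend only on $n$. In this proof, $O(\cdot)$ depends only on $n$, while $O_*(\cdot)$ may also depend on $r,s,\Lambda$.

Let $S$ be the closed Euclidean $r$-neighbourhood of $[-\frac12+2r,\frac12-2r]^n$. Put $X_0=(1-\sigma)S$ and $\bar j=\lfloor1/\sigma\rfloor$. Note that
$$(\Lambda/2)|x|_j\le|x|_{j+1}\le2\Lambda|x|_j.$$

**Step 1: Boxes and holes.** Round a point successively to the lattices $\Phi^{-j}\mathbb Z^n$ for $j=\bar j,\dots,1$, each time to a nearest point in the level-$j$ norm, with a fixed rule for ties. The points that reach $a$ at level $j$ form the level-$j$ *box* with centre $a$. Boxes form nested partitions. Each box contains $\{|x-a|_j<\frac12-\frac2\Lambda\}$ and lies in $\{|x-a|_j\le\frac12+\frac2\Lambda\}$. Its volume is therefore comparable to $M^{-j}$.

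Step 3 assigns each box an integer *age*, which is $0$ at level $1$. For a box $q$, put
$$\mu(q)=4\delta(2\Lambda)^{m+2},$$
where $m$ is the age of its parent, and $m=0$ at level $1$.

Given $X_{j-1}$, call a level-$j$ box *live* if it meets $X_{j-1}$. A live box is *inner* if $\{|x-a|_j\le2\}\subset X_{j-1}$, and is a *border* box otherwise. Each inner box $q$ contains the *hole*
$$a+(1-\min\{\mu(q),r\})\,\Phi^{-j}\operatorname{int}S.$$
Let $X_j$ be $X_{j-1}$ with these holes removed.

**Step 2: Geometry of $X_j$.** The *obstacles* are the holes of level at most $j$ and the complement of $X_0$. By construction, they are pairwise at level-$j$ distance at least $2r$. We record three consequences.

*(G1) $X_j$ is connected and contains $\partial X_0$.* A segment in $X_0$ can be rerouted along the boundary of each hole it crosses. These boundaries lie in $X_j$ and are connected, because $n\ge2$.

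*(G2) For $j<\bar j$, each $x\in X_j$ has at least $c_nr^nM$ holes of level $j+1$ within level-$j$ distance $1$, where $c_n>0$ depends only on $n$.* For large $\Lambda$, it suffices to find a level-$j$ cube of side $r/(8n)$ in $X_j\cap\{y:|y-x|_j<r\}$. This ball meets at most one obstacle. If that obstacle is a hole, convexity leaves an entire orthant of the ball free.

Suppose the obstacle is the exterior. The point $x$ lies on the boundary of a Euclidean ball of radius $r'\ge r/4$ contained in $X_0$. Let $e$ be the inner unit normal there and put $g=(\Phi^{-j})^{\mathsf T}e$. Since $\langle g,\Phi^je\rangle=1$, we have $\sum_l|g_l|\ge(2\Lambda)^{-j}$. Put $b=r/(4n)$ and $v=\Phi^{-j}u$, where each $u_l$ has the sign of $g_l$ and magnitude in $[b/2,b]$. For $\Lambda\ge8$,
$$\langle v,v\rangle\le nb^2(2/\Lambda)^{2j}\le r'b(2\Lambda)^{-j}\le2r'\langle e,v\rangle.$$
So $x+v$ lies in the Euclidean ball, and these points form the required cube.

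*(G3) A live box has $O(M)$ children, of which $O(M/\Lambda)$ are border boxes. An inner box has $O(rM)$ live children.* A border child lies within level-$j$ distance $6/\Lambda$ of the boundary of an obstacle. Only $O(1)$ obstacles come near the parent: some level-$j$ holes and at most one older obstacle. Each boundary is that of a convex set, so its $6/\Lambda$-neighbourhood occupies a fraction $O(1/\Lambda)$ of the parent. Finally, the live children of an inner box lie in a shell of level-$j$ thickness $O(r)$.

**Step 3: Walls and ages.** After constructing $X_j$ for $1\le j<\bar j$, choose a translated grid of level-$j$ cubes of side $s$. Call its hyperplanes *walls*. If the centre of a level-$(j+1)$ box is within level-$j$ distance $12s/\Lambda$ of a wall, its age is that of its parent plus one. Otherwise its age is $0$.

Put $\chi(q)=1$ for inner boxes and $\chi(q)=1/r$ for border boxes, and define
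$$\Psi_j=M^{-j}\sum_{q\text{ live, level }j}\chi(q)(2\Lambda)^{\operatorname{age}(q)}.$$
For $\Lambda\ge r^{-2}$, (G3) shows that $\chi$ sums to $O(r)M\chi(q)$ over the live children of $q$.

The live children and their types do not depend on the translation being chosen. Under a uniform translation, a given centre is near a wall with probability at most $24n/\Lambda$. The mean of $(2\Lambda)^{\operatorname{age}}$ for a child is thus at most $1+48n$ times its value for the parent. For small $r$, some translation therefore gives
$$\Psi_{j+1}\le O(r)\Psi_j\le\Psi_j/2.$$
Fix that translation. Since $\Psi_1=O_*(1)$, summing over all levels gives
$$\sum_{q\text{ live}}M^{-j(q)}\mu(q)=O_*(\delta), \tag{8}$$
where $j(q)$ is the level of $q$.

**Step 4: Cells.** Call a live box *critical* if $\mu(q)>1/(4\Lambda)$ or $j(q)=\bar j$. For small $\sigma_0$ we have $2^{-\bar j}\le\delta$. By (8) and the bound on $\Psi_{\bar j}$, the sum of $M^{-j(q)}$ over critical boxes is $O_*(\delta)$.

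Cut each critical box that has no critical ancestor into at most $8^n$ *pieces*, each of diameter at most $1/4$ at its own level. The holes and pieces are called *leaves*. A level-$j$ leaf has *weight* $M^{-j}$. Its *location* is the centre of the hole, or any point of the piece. Its designated set $\hat P$ is $\Phi^{-j}S$ translated to that location.

The holes are disjoint subsets of $X_0$, so $\sum_{\text{holes}}M^{-j}(1-n\mu)\le1-\sigma$. For large $C_0$, it follows that
$$\text{total weight of the leaves}\le1-\sigma+O_*(\delta)\le1. \tag{9}$$

Assign each $x\in X_0$ to a leaf by scanning $j=1,2,\dots$. If its level-$j$ box is critical, assign $x$ to its piece and stop. Otherwise, if $x$ lies in a level-$j$ hole, assign it to that hole and stop. The scan ends by level $\bar j$. The nonempty sets of points assigned to a leaf are the cells. This gives (i).

Every box met in the scan has $\mu\le1/2$. Indeed, $\mu$ is small at level $1$, grows by at most a factor $2\Lambda$ per level, and is at most $1/(4\Lambda)\le r$ on noncritical boxes. If $x$ is assigned at the level-$j$ box $q$, then
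$$\{y:|y-x|_j\le\mu(q)/4\}\subset\hat P. \tag{10}$$
For a hole, this follows from $(1-\mu)S+\mu S=S$. For a piece, it follows from $\frac14+\frac18=\frac38$.

**Step 5: The code tree.** For $1\le j<\bar j$, a level-$j$ *district* is a cube of the grid of Step 3 whose centre is within level-$j$ distance $s$ of $X_j$. By (G1), the graph of touching districts is connected. The *parent* of a level-$(j+1)$ district is the level-$j$ grid cube containing its centre, and this cube is a district.

By (G1), $X_j$ contains points at distances $3,6,\dots$, up to $s-1$, from any given point of $X_j$. By (G2), for large $s$ each district has at least $2\cdot9^nM$ holes of level $j+1$ within distance $2s$ of its centre. At most $9^n$ districts compete for these holes. Each district can therefore reserve $2M$ of them, with no hole reserved twice. Give every other level-$(j+1)$ leaf to the district containing its location.

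We build an $M$-ary tree for $j=\bar j-1,\dots,1$. Each level-$j$ district will own some vertices of depth $j$. Its *items* are its leaves and the vertices owned by its child districts.

Choose a rooted spanning tree of the level-$j$ districts and process it towards the root. Each nonroot district passes fewer than $M$ of its own reserved holes to its neighbour towards the root, so that its number of items becomes a multiple of $M$. The root instead adds fewer than $M$ dummy leaves. A district with $kM$ items owns $k$ vertices.

Every leaf below a level-$j$ district is located within level-$j$ distance $3s$ of its centre. This holds for its own leaves, and passes to parents because $s/2+6s/\Lambda\le3s$. The holes are disjoint, as are the boxes cut into pieces. The dummies below a district weigh at most $2M^{-j}$. Comparing weights with volumes gives $k\le k_0=O(s^n)$.

Distribute the items among the $k$ vertices so that the vertices of each child district stay together. This is possible when $M\ge k_0^2$. Place these groups consecutively, moving to a new vertex when the next group does not fit. Each move wastes fewer than $k_0$ places. The groups contain at most $kM-M$ items in total, since at least $M$ reserved holes remain. Hence $k$ vertices suffice, and the leaves fill the remaining places.

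Since $\lceil\lceil a\rceil/M\rceil=\lceil a/M\rceil$, the number of vertices and leaves at depth $1$ is the ceiling of $M$ times the total weight in (9). This is at most $M$, so they can be attached to one root. The word of a cell is the path to its leaf. The tree has two properties.

*(T1)* A leaf of level greater than $j$ descends from a level-$j$ district whose centre is within level-$j$ distance $4s$ of every point of its cell. These districts form a chain of parents.

*(T2)* All vertices owned by one district have the same parent in the code tree.

Property (ii) follows from (i) and (T1), with $C_0\ge8s$.

**Step 6: Proof of (iii).** Let $x,y\in Y$ have words that differ at one of the first $i$ positions. Suppose that the leaf of $x$ has level $j$, no greater than that of $y$. Let $q_l$ be the level-$l$ box of $x$. We claim that
$$\operatorname{age}(q_l)\ge l-i-1,\qquad1\le l\le j-1. \tag{11}$$
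This is trivial for $l\le i+1$. Suppose it holds for some $l$ with $i+1\le l\le j-2$. Then
$$|x-y|_{l+1}\le\delta(2\Lambda)^{l+1-i}\le\mu(q_{l+1})/4\le1.$$
By (T1), the level-$(l+1)$ districts of the two leaves have centres within level-$(l+1)$ distance $6s$ of the centre of $q_{l+1}$. Their parents differ, since otherwise (T2) would make the words share their first $l-1\ge i$ letters.

A level-$l$ wall therefore meets the segment between the two district centres. It passes within level-$l$ distance $12s/\Lambda$ of the centre of $q_{l+1}$. The age thus increases by one, which proves (11).

By (11), $\mu(q_j)/4\ge\delta(2\Lambda)^{(j-i)^+}$, and the right side bounds the level-$j$ diameter of $Y$. Now (10) gives $Y\subset\hat P$ for the cell $P$ of $x$. ∎
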